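\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Efficient Regularization Beyond the Elastic Net\\ for Sparse Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends lazy training of sparse linear models from the elastic net to a broad class of separable regularizers.
Lipton and Elkan showed that any number of delayed elastic net updates can be applied in constant time, with varying learning rates, for stochastic gradient descent (SGD) and forward backward splitting (FoBoS).
We determine the optimal cost of exact lazy updates, in the algebraic model of computation, for every symmetric shrinkage penalty with semialgebraic derivative.
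With $d$ features the cost per operation is $\Theta(1)$, $\Theta(\log d)$ or $\Theta(d)$, according to an explicit criterion.
Among such penalties that are convex and minimized only at zero, the elastic net alone has constant cost.
We then show that allowing a small error removes the dependence on $d$.
For all of these penalties, and many others, any number of delayed updates can be applied to $b$ bits of accuracy in time $O(b^2\log^2 b)$, independent of the dimension, the delay and the learning rates.
The error bound is a backward one in general, and also a forward one for FoBoS with a convex penalty.
\end{abstract}

\section{Introduction}

When a training example has $p$ nonzero features out of $d$, the gradient of its loss under a linear model involves only $p$ weights.
A regularizer moves all $d$ of them.
Lazy updating postpones the regularization of each weight until that weight is needed.
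This saves time only if many postponed steps can be carried out at once.

Lipton and Elkan \cite{LE} do so in constant time for the elastic net, with arbitrary learning rates (their Theorems 1 and 2).
Their method, like the later closed forms reviewed in Section~\ref{sec:prior}, relies on each step being affine in the weight until the weight reaches zero.
This fails for standard alternatives such as the bridge penalty $|w|^q$ and the Huber, SCAD and log-sum penalties.

This paper makes two improvements.
First, we find the optimal cost of exact lazy updates for every penalty with semialgebraic derivative (Theorem~\ref{thm:exact}).
Constant time is possible precisely for the piecewise quadratic penalties whose breakpoints cannot be crossed by small steps.
This class contains the elastic net and the minimax concave penalty (MCP).
All other piecewise quadratic penalties cost $\Theta(\log d)$ per operation.
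For the remaining penalties, no exact method improves on dense updating by more than a constant factor.

Second, we give one algorithm that handles all of these penalties to high accuracy, at a cost that does not depend on $d$ (Theorem~\ref{thm:approx}).
It applies the dense updates to $O(b^2)$ artificial weights and recovers each real weight from them by interpolation.
For convex problems it reproduces an entire FoBoS run, to inverse polynomial accuracy, in time $p$ times a polylogarithm per example (Corollary~\ref{cor:run}).

\section{Background and Definitions}

We train a vector $\boldsymbol w\in\mathbb R^d$ with learning rates $\eta_0,\eta_1,\ldots>0$, which may be revealed one at a time.
Step $t$ leads from time $t$ to time $t+1$.
The loss of an example depends only on the weights of its nonzero features.
We write $[x]_+=\max(x,0)$.

\subsection{Regularization}

Our regularizers have the form $\sum_j r(|w_j|)$.
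The \emph{penalty} $r:[0,\infty)\to\mathbb R$ is continuous and nondecreasing, with $r(0)=0$.
It is real analytic on $(0,\infty)$ except at finitely many points, its \emph{breakpoints}.
We write $h=r'$, and give $h$ any fixed nonnegative values at $0$ and at the breakpoints.

A function is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by polynomial inequalities.
Each $h$ in Table~\ref{tab} is semialgebraic.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|}
\hline
Penalty & $h(x)$ & Exact cost\\ \hline
Elastic net & $\lambda_1+\lambda_2x$ & $\Theta(1)$ \cite{LE}\\
MCP \cite{MCP} & $[\lambda-x/\gamma]_+$ & $\Theta(1)$\\
SCAD \cite{SCAD} & $\min(\lambda,[\gamma\lambda-x]_+/(\gamma-1))$ & $\Theta(\log d)$\\
Huber & $\lambda\min(x,\gamma)$ & $\Theta(\log d)$\\
Bridge, rational $q>0$, $q\ne1,2$ & $\lambda x^{q-1}$ & $\Theta(d)$\\
Log-sum & $\lambda/(\gamma+x)$ & $\Theta(d)$\\ \hline
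\end{tabular}
\caption{Time per operation of exact lazy updating. At $b$ bits of accuracy, every row costs $O(b^2\log^2b)$.}
\label{tab}
\end{table}

\subsection{Stochastic Gradient Descent}

If feature $j$ is absent, a step with rate $\eta$ replaces $w_j$ by $\sgn(w_j)f_\eta(|w_j|)$.
For SGD, truncated at zero as in \cite{LE},
\[
f_\eta(x)=[x-\eta h(x)]_+ .
\]

\subsection{Forward Backward Splitting}

For FoBoS \cite{DS} the corresponding map is
\[
f_\eta(x)=\argmin_{y\ge0}\ \tfrac12(y-x)^2+\eta r(y).
\]
Whenever we discuss FoBoS, we assume that $r(y)+\rho y^2/2$ is convex for some $\rho\ge0$ and that all rates satisfy $\eta\rho<1$.
This puts no restriction on the rates if $r$ is convex.
It admits every penalty in Table~\ref{tab} except the bridge with $q<1$.

The problem defining $f_\eta$ is then strongly convex, and for $y>0$,
\begin{equation}\label{eq:opt}
f_\eta(x)=y\quad\Longleftrightarrow\quad y+\eta h(y-)\le x\le y+\eta h(y+).
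\end{equation}
The map $f_\eta$ is nondecreasing, and it is $1$-Lipschitz if $r$ is convex.

For both methods $0\le f_\eta(x)\le x$, so the magnitude of an untouched weight never increases.
We abbreviate
\[
f_t=f_{\eta_t},\qquad F_{t,k}=f_{k-1}\circ\cdots\circ f_t .
\]

\section{Lazy Updates}\label{sec:lazy}

A lazy method supports three operations on a vector that starts at zero.
\textsc{Read} returns one weight, \textsc{Write} sets one weight, and \textsc{Step}$(\eta)$ applies $f_\eta$ to every magnitude.
A training iteration takes $p$ reads, $p$ writes and one step.
The writes come before the step for FoBoS and after it for SGD.

All our methods follow Algorithm~\ref{alg:frame}.
Here $k$ is the current time and $\psi_j$ is the time at which the stored $w_j$ was last current.
The routine $\textsc{Lazy}(x,t,k)$ computes or approximates $F_{t,k}(x)$ from a cache.
The read inside each step keeps $k-\psi_j\le d$, so only the cache entries for the latest $d+1$ times need be kept.
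This is a worst-case version of the periodic refresh suggested in \cite{LE}.

\begin{algorithm}[t]
\caption{Lazy Updates}\label{alg:frame}
\begin{algorithmic}
\State \textsc{Read}$(j)$: $w_j\gets\sgn(w_j)\,\textsc{Lazy}(|w_j|,\psi_j,k)$; $\psi_j\gets k$; return $w_j$
\State \textsc{Write}$(j,x)$: $w_j\gets x$; $\psi_j\gets k$
\State \textsc{Step}$(\eta)$: $\eta_k\gets\eta$; extend the cache; $k\gets k+1$; \textsc{Read}$(1+(k\bmod d))$
\end{algorithmic}
\end{algorithm}

As in \cite{LE}, we count operations on real numbers.
Arithmetic, comparisons, and evaluations of $h$ and $f_\eta$ have unit cost.
Constants in asymptotic bounds may depend on the penalty.

Our lower bounds apply to all deterministic algebraic programs, whether or not they follow Algorithm~\ref{alg:frame}.
Such a program may use arbitrary real constants and any fixed finite list of semialgebraic functions at unit cost.
When $h$ is semialgebraic, the list may include $(\eta,x)\mapsto f_\eta(x)$.
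Control flow and memory addresses depend on the real inputs only through sign tests.

\section{Prior Work}\label{sec:prior}

Lazy regularization goes back to Carpenter \cite{Car}, Langford, Li and Zhang \cite{LLZ}, and Duchi and Singer \cite{DS}.
Lipton and Elkan \cite{LE} handle the elastic net with varying rates by caching partial sums and products.
Our exact algorithms use their cache once for each quadratic piece.

Closed forms have also been derived for other optimizers.
Kone\v cn\'y et al.\ \cite{KLRT} treat a variance-reduced method with $\ell_1$ or $\ell_2^2$ regularization, and observe that postponing steps may save nothing for a general separable regularizer.
Liu and Hsieh \cite{LH} treat $\ell_1$.
Zhang and Xiao \cite{ZX} and Murata and Suzuki \cite{MS} treat the elastic net in primal-dual and accelerated methods.
These formulas accommodate a dense gradient term, which SGD and FoBoS do not have, but their penalties all belong to the elastic net family.
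Pedregosa, Leblond and Lacoste-Julien \cite{PLL} allow general block-separable regularizers by designing a new sparse iteration, which does not reproduce the dense iterates.

Two earlier ideas are close to our approximate method.
Carmon, Jin, Sidford and Tian \cite{CJST} use binning and Taylor expansion to maintain multiplicative-weights iterates under a fixed dense update.
Ying and Cand\`es \cite{YC} compute the flow of a smooth autonomous differential equation by interpolating sample trajectories.
We also interpolate trajectories, but must allow singular penalties and arbitrary step sizes, at a cost independent of elapsed time.

Our lower bounds use the degree method of Strassen \cite{Str}, with auxiliary variables and branching handled in the spirit of Ben-Or \cite{BO}.
Measuring a sequence of maps by the degree growth of its compositions is the idea behind algebraic entropy \cite{BV}.
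We know of no earlier lower bound for lazy regularization.

\section{Exact Lazy Updating}

Call a breakpoint $s$ \emph{passable} if $h(s+)>0$ in the case of SGD, or if $h(s-)>0$ in the case of FoBoS.
We first give algorithms for piecewise quadratic penalties and then prove matching lower bounds.

\subsection{Lazy Piecewise Quadratic Regularization}

Let the breakpoints be $s_1<\dots<s_m$, and put $s_0=0$ and $s_{m+1}=\infty$.
Suppose that $h(x)=\lambda_i+\mu_ix$ on $I_i=(s_i,s_{i+1})$.
For SGD with such a penalty, we assume throughout this section that $\eta_t\mu_i<1$ for all $t$ and $i$, as is implicit in \cite{LE}.
Define increasing affine maps on $\mathbb R$ by
\[
A_{i,t}(x)=(1-\eta_t\mu_i)x-\eta_t\lambda_i\ \ \text{(SGD)},\qquad
A_{i,t}(x)=\frac{x-\eta_t\lambda_i}{1+\eta_t\mu_i}\ \ \text{(FoBoS)}.
\]

\begin{lemma}\label{lem:upper}
A piecewise quadratic penalty admits exact lazy updates in space $O(d)$ and worst-case time $O(\log d)$ per operation.
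If no breakpoint is passable, the time is $O(1)$.
\end{lemma}

\begin{proof}
Cache the two coefficients of each $G_{i,t}=A_{i,t-1}\circ\cdots\circ A_{i,0}$, at cost $O(m+1)$ per step.
Suppose a magnitude is $x\in I_i$ at time $t$.
For each $t'\in[t,k]$ the number $y(t')=G_{i,t'}(G_{i,t}^{-1}(x))$ is available in constant time.

For $z\in I_i$ we have $A_{i,t}(z)\le z$.
If $A_{i,t}(z)>s_i$ then $f_t(z)=A_{i,t}(z)$, and otherwise $f_t(z)\le s_i$.
This is immediate for SGD and follows from \eqref{eq:opt} for FoBoS.
Hence $y(t')$ is the true trajectory for as long as it exceeds $s_i$.
Moreover $A_{i,t}(s_i)\le s_i$, because $h(s_i+)\ge0$.
So once $y(t')\le s_i$, this remains true at later times.

Binary search therefore finds the last $t'\le k$ with $y(t')>s_i$ in time $O(\log d)$.
If $t'=k$ we are done.
Otherwise one evaluation of $f_{t'}$ takes the magnitude to $s_i$ or below, and we repeat.
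If the magnitude equals some $s_i$, we apply one step directly.
Either it decreases, or it is fixed by every $f_\eta$ and we stop.
There are at most $2(m+1)$ rounds.

If no breakpoint is passable, the search can be replaced by
\begin{equation}\label{eq:closed}
F_{t,k}(x)=\max\bigl(s_i,\ G_{i,k}(G_{i,t}^{-1}(x))\bigr),\qquad x\in I_i .
\end{equation}
For $i=0$ this holds because magnitudes are nonnegative and $0$ is fixed.
For $i\ge1$ and FoBoS, it holds because each $f_\eta$ is nondecreasing and fixes $s_i$.
For $i\ge1$ and SGD, each $A_{i,t}$ fixes $s_i$, so $y(t')>s_i$ always.
\end{proof}

The case $m=0$ of \eqref{eq:closed} is the update of Lipton and Elkan.\footnote{In their notation, the SGD case reads $[xP(k-1)/P(t-1)-\lambda_1P(k-1)\sum_{\tau=t}^{k-1}\eta_\tau/P(\tau)]_+$. This corrects a missing factor $\lambda_1$ and an index shift in the statement of their Theorem 1.}

\subsection{A Lower Bound from Degree}

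For a semialgebraic function $F$ of one variable, consider the irreducible curves in $\mathbb C^2$ that contain infinitely many points of its graph.
Let $\deg F$ be the sum of their degrees.

We use three standard facts about complex affine varieties \cite{Hei}.
The degrees of the irreducible components of a set defined by $N$ equations of degree at most $c$ sum to at most $c^N$.
Taking the closure of a linear image increases neither dimension nor degree.
The degree of a product is the product of the degrees.

\begin{lemma}\label{lem:deg}
An algebraic program that computes $F(x_1),\dots,F(x_d)$ from $x_1,\dots,x_d$ needs $\Omega(d\log\deg F)$ instructions in the worst case.
The constant depends only on the list of available functions.
\end{lemma}

\begin{proof}
Let $\varphi$ be a function in the list.
Take finitely many polynomials $Q(u,y)$ whose signs define its graph, together with all their derivatives in $y$.
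For each $u$ in the domain, $\varphi(u)$ is a simple root of one of the $Q(u,\cdot)$.
Indeed, some defining polynomial must vanish at $\varphi(u)$ without vanishing identically in $y$, since otherwise the graph would contain a vertical interval.
A suitable derivative of that polynomial has a simple root there.
For a constant $c$, or a sign test with outcome $c\in\{-1,0,1\}$, use $Q=y-c$.

Suppose every run has at most $N$ instructions.
The \emph{transcript} of a run records one such polynomial for each instruction.
Each prefix of a transcript determines the next instruction and its operands.
So there are at most $c_1^N$ transcripts, for a constant $c_1$.

A transcript gives at most $N$ equations, of degree at most a constant $c_2$, in the $d$ inputs and the results of the instructions.
At a point describing an actual run, the Jacobian with respect to the results is triangular and invertible.
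That point therefore lies on a $d$-dimensional component of the complex solution set.
Project all these components, for all transcripts, to the inputs and outputs.
The graph of the computed map is then covered by irreducible varieties of dimension at most $d$ and total degree at most $(c_1c_2)^N$.

Let $C_1,\dots,C_n$ be the curves counted in $\deg F$.
Each product $C_{i_1}\times\dots\times C_{i_d}$ is irreducible of dimension $d$, and points of the graph are Zariski dense in it.
It must therefore equal one of the covering varieties.
Summing degrees gives $(\deg F)^d\le(c_1c_2)^N$.
\end{proof}

\subsection{Growth of Degree under Repeated Updates}

\begin{lemma}\label{lem:linear}
If $r$ is piecewise quadratic and has a passable breakpoint, then $\deg F_{0,n}\ge n$ whenever $\eta_0+\dots+\eta_{n-1}$ is sufficiently small.
\end{lemma}

\begin{proof}
Let $s_i$ be passable.
For $0\le j\le n$, let $H_j$ be the composition that uses $A_{i,t}$ for $t<j$ and $A_{i-1,t}$ for $j\le t<n$.
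These affine maps are distinct.
If $\mu_{i-1}\ne\mu_i$, their slopes are strictly monotone in $j$.
Otherwise each $H_{j+1}-H_j$ is a positive multiple of the nonzero constant $\lambda_{i-1}-\lambda_i$.

Fix $j<n$, and let the magnitude $x_j$ at time $j$ range over a short interval just above $s_i$.
Passability gives $x_{j+1}<s_i$.
Since the rates have small sum, all later iterates lie in $I_{i-1}$.
For the same reason, inverting the maps $A_{i,t}$ gives earlier iterates $x_{j-1},\dots,x_0$ in $I_i$.
As $x_j$ varies, $x_0$ fills an interval on which $F_{0,n}$ equals $H_{j+1}$ for SGD, or $H_j$ for FoBoS.
The graph thus contains segments of $n$ distinct lines.
\end{proof}

For other penalties, we must show that the roots introduced by successive steps do not simplify.

\begin{lemma}\label{lem:exp}
If $h$ is semialgebraic and $r$ is not piecewise quadratic, then for each $n$ there are arbitrarily small decreasing rates with $\deg F_{0,n}\ge2^n$.
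\end{lemma}

\begin{proof}
There is an open interval $U\subset(0,\infty)$ on which $h$ is analytic and not affine.
On $U$ we have $P(x,h(x))=0$ for an irreducible $P\in\mathbb C[X,Y]$.
On an open interval $U_0$ with compact closure in $U$, define
\[
u_0(x)=x,\qquad u_{t+1}=u_t+\tau_t\,h(u_t).
\]
If the real numbers $\tau_t$ have small enough $\sum_t|\tau_t|$, these functions take values in $U$ and are analytic, algebraic and strictly increasing.
For SGD, $\tau_t=-\eta_t$ gives $F_{0,n}=u_n$ on $U_0$.
For FoBoS, $\tau_t=\eta_{n-1-t}$ gives $F_{0,n}(u_n(x))=x$, by \eqref{eq:opt}.

It is therefore enough to show that the irreducible curve containing the graph of $u_n$ has degree at least $2^n$.
We prove this when each $\tau_t$ avoids a countable set determined by its predecessors.
That leaves room to make the rates small and decreasing.

\emph{Case 1: $h=A/B$ for coprime polynomials $A$ and $B$.}
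For all but finitely many $\tau$, the fraction $(xB+\tau A)/B$ is in lowest terms and has degree $\max(1+\deg B,\deg A)$.
This is at least $2$ because $h$ is not affine.
Degrees of rational maps multiply under composition, which settles this case.

\emph{Case 2: $h$ is not rational, so that $\deg_YP\ge2$.}
Work in the field of meromorphic functions on $U_0$, and put $E_t=\mathbb C(x,u_t)$.
We choose the $\tau_t$ so that
\begin{equation}\label{eq:tower}
E_{t+1}=E_t(h(u_t))\qquad\text{and}\qquad h(u_{t+1})\notin E_{t+1}.
\end{equation}
Since $h(u_0)\notin E_0$, this gives $[E_n:\mathbb C(x)]\ge2^n$, as required.

Fix $t$, and write $u=u_t$ and $v=h(u_t)\neq0$.
Choose a countable algebraically closed field $\mathbb K\subset\mathbb C$ that contains the coefficients of $P$ and makes $\mathbb L=\mathbb K(x,u,v)$ algebraic over $\mathbb K(x)$.
By the primitive element theorem, $y=u+\tau v$ generates $\mathbb C(x,u,v)$ over $\mathbb C(x)$ for all but finitely many $\tau$.
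Choose such a $\tau=\tau_t$ outside $\mathbb K$.
Then the first part of \eqref{eq:tower} holds, and $\tau$ is transcendental over $\mathbb L$.

Suppose that $z=h(y)$ lies in $E_{t+1}=\mathbb C\mathbb L$.
Let $\mathbb K'$ be the algebraic closure of $\mathbb K(\tau)$ in $\mathbb C$.
The extension $\mathbb C/\mathbb K'$ is regular.
It is free from $\mathbb K'\mathbb L$ over $\mathbb K'$, because $x$ is transcendental over $\mathbb C$.
Regularity is preserved by free base change \cite[VIII, \S4]{Lang}, so $\mathbb K'\mathbb L$ is algebraically closed in $\mathbb C\mathbb L$.
As $P(y,z)=0$, it follows that $z\in\mathbb L(\tau,\xi)$ for some $\xi\in\mathbb K'$.
We may take $\xi$ integral over $\mathbb K[\tau]$.

Now regard $\tau$ as a coordinate on the line over the algebraic closure $\overline{\mathbb L}$.
The extension $\overline{\mathbb L}(\tau,\xi)/\overline{\mathbb L}(\tau)$ can ramify at a finite point $\tau=\gamma$ only if $\gamma$ is a zero of the discriminant of the minimal polynomial of $\xi$ over $\mathbb K(\tau)$.
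This forces $\gamma\in\mathbb K$.
The same restriction applies to the subextension $\overline{\mathbb L}(\tau,z)$.

On the other hand $\overline{\mathbb L}(\tau)=\overline{\mathbb L}(y)$.
Since $P$ is absolutely irreducible, $z$ has degree $\deg_YP\ge2$ over this field.
By the Riemann--Hurwitz formula, a connected cover of the line of degree at least two, in characteristic zero, ramifies over some finite point $y=c$.
Here $c$ is a zero of the discriminant or the leading coefficient of $P$ in $Y$, so $c\in\mathbb K$.

In the coordinate $\tau$, this point is $\gamma=(c-u)/v$.
We conclude that $c-u=\gamma h(u)$ with constants $c,\gamma\in\mathbb K$.
As $u$ is not constant, $\gamma\ne0$, and $h$ is affine on an interval and hence on $U$.
This contradiction proves \eqref{eq:tower}.
\end{proof}

\subsection{The Cost of Exact Updates}

\begin{theorem}\label{thm:exact}
Let $h$ be semialgebraic.
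For SGD and for FoBoS, the optimal time per operation of exact lazy updating is
\begin{enumerate}
\item $\Theta(1)$ if $r$ is piecewise quadratic with no passable breakpoint;
\item $\Theta(\log d)$ if $r$ is piecewise quadratic with a passable breakpoint;
\item $\Theta(d)$ if $r$ is not piecewise quadratic.
\end{enumerate}
The upper bounds hold in the worst case, with space $O(d)$.
The lower bounds hold for amortized time, even for a decreasing schedule known in advance.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} and dense updating give the upper bounds.
For the lower bounds, write $x_1,\dots,x_d\ge0$, take $d$ steps, and read every weight.
These $3d$ operations compute $F_{0,d}(x_j)$ for all $j$.
By Lemma~\ref{lem:deg} they cost $\Omega(\log\deg F_{0,d})$ each on average.
Now apply Lemmas~\ref{lem:linear} and~\ref{lem:exp}.
Anything precomputed from the schedule is a constant of the program, so knowing the schedule does not help.
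\end{proof}

\begin{corollary}
Let $r$ be convex and positive on $(0,\infty)$, with $h$ semialgebraic.
Exact lazy updates in time $o(\log d)$ exist if and only if $r(x)=\lambda_1x+\lambda_2x^2/2$.
\end{corollary}

\begin{proof}
The one-sided derivatives of $r$ are positive on $(0,\infty)$, so every breakpoint is passable.
Case 1 of the theorem thus means a single quadratic piece.
\end{proof}

\section{Dimension-Free Lazy Updating for General Penalties}

We now allow an error $\varepsilon$ in each call to \textsc{Lazy}, and assume that all written values lie in $[-W,W]$.
Fix $0<\varepsilon\le W/4$ and put $b=\log_2(W/\varepsilon)$.
For SGD the rates in this section are unrestricted.

\subsection{Tame Penalties}

Call $r$ \emph{tame} on $[0,W]$ if there are $\kappa\in(0,1]$ and a finite set $S$, containing $0$ and the breakpoints, with the following property.
For each $x\in[0,W]\setminus S$, the function $h$ extends holomorphically to the disc $|z-x|<\kappa\dist(x,S)$, and on that disc
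\begin{equation}\label{eq:tame}
|h(z)-h(x)|\le h(x)/2 .
\end{equation}

\begin{lemma}
Suppose that on each side of each $s\ge0$ (the right side if $s=0$), $h$ either vanishes near $s$ or has the form $|x-s|^\alpha g(|x-s|^{1/n})$ near $s$.
Here $\alpha$ is real, $n$ is a positive integer, and $g$ is analytic and nonzero at $0$.
Then $r$ is tame on every $[0,W]$.
\end{lemma}

\begin{proof}
Let $S$ consist of $0$, the breakpoints, and the isolated zeros of $h$ in $[0,W]$.
The hypothesis prevents these zeros from accumulating, so $S$ is finite.
Where $h$ vanishes identically, \eqref{eq:tame} is trivial.
Otherwise, for $x$ near $s\in S$, the ratio $h(z)/h(x)$ is $((z-s)/(x-s))^\alpha$ times a ratio of two values of $g$ close to $g(0)$.
So \eqref{eq:tame} holds for all $x$ near $S$ when $\kappa$ is small.
The remaining $x$ form a compact set, near each point of which $h$ is analytic and either positive or identically zero.
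A smaller $\kappa$ handles them.
\end{proof}

By Puiseux's theorem, the lemma covers every semialgebraic $h$.
It also covers $r(x)=x^q$ for every real $q>0$, and every penalty whose pieces extend analytically past their finite endpoints, such as $\log\cosh x$ and $1-e^{-x}$.

\subsection{Cells, Windows and Tracers}

Put
\[
\delta=\frac{\varepsilon}{4|S|},\qquad K=\Bigl\lceil\log_2\frac{28W}{\varepsilon}\Bigr\rceil,\qquad
\Gamma=\{x\in[0,W]:\dist(x,S)\ge\delta\}.
\]
The set $[0,W]\setminus\Gamma$ has measure at most $\varepsilon/2$.
We cover $\Gamma$ from right to left by disjoint \emph{cells} $J_i=(a_i-\ell_i,a_i]$, as in a Whitney decomposition.
Start with $a_1=\max\Gamma$.
Given $a_i$, put $\ell_i=\kappa\dist(a_i,S)/40$, and let $a_{i+1}$ be the largest point of $\Gamma$ not exceeding $a_i-\ell_i$.
Stop when there is no such point.

On $J_i$ we have $\delta/2\le\dist(x,S)\le2\dist(a_i,S)$.
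So each cell contributes at least $\kappa/80$ to the integral of $1/\dist(x,S)$ over $\{x\in[0,W]:\dist(x,S)\ge\delta/2\}$.
That integral is at most $2|S|\ln(1+2W/\delta)$.
The number of cells is therefore
\begin{equation}\label{eq:M}
M\le160\,|S|\,\kappa^{-1}\ln(1+2W/\delta)=O(b).
\end{equation}

Each cell divides time into \emph{windows} in its own way.
Fix a cell $J=(a-\ell,a]$ and put $v=h(a)$.
At the first time of a window, the cell sets a counter $\sigma$ to $0$.
It also places $K$ artificial weights, called \emph{tracers}, at distinct points of $J$.
It processes step $t$ as follows.
\begin{itemize}
\item If $\sigma+\eta_tv\le4\ell$, it adds $\eta_tv$ to $\sigma$ and applies $f_t$ to each tracer. Time $t+1$ joins the current window.
\item Otherwise step $t$ \emph{closes} the window, whose last time is $t$. A new window begins at time $t+1$.
\end{itemize}
For each time $t$ and each cell, the cache holds the tracer positions $z_1^{(t)},\dots,z_K^{(t)}$ and a pointer to a record of the window containing $t$.
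That record stores the latest time in the window so far.

\begin{lemma}\label{lem:window}
Let $t\le t'$ lie in one window of $J$.
The tracers at time $t$ are distinct.
If $q$ is the polynomial of degree less than $K$ with $q(z_n^{(t)})=z_n^{(t')}$ for all $n$, then for every $x\in J$,
\[
|q(x)-F_{t,t'}(x)|\le7\ell\,2^{-K}
\qquad\text{and}\qquad
F_{t,t'}(x)\le x-\frac v2\sum_{\tau=t}^{t'-1}\eta_\tau .
\]
\end{lemma}

\begin{proof}
Let $D_c$ be the open disc of radius $c\ell$ about $a$.
By \eqref{eq:tame}, $|h-v|\le v/2$ on $D_{40}$.
Cauchy's estimate gives $|h'|\le v/(14\ell)$ on $\overline D_{33}$.
A step inside a window has $\eta v\le4\ell$, so on $\overline D_{33}$,
\[
|\eta h|\le\tfrac32\eta v\le6\ell,\qquad|\eta h'|\le\tfrac27 .
\]

We claim that $f_\eta$ extends holomorphically to $D_{27}$.
For SGD the extension is $z-\eta h(z)$.
The truncation is inactive at real points because $a\ge40\ell$.
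For FoBoS and $z\in D_{27}$, the map $y\mapsto z-\eta h(y)$ is a contraction of $\overline D_{33}$ into itself.
Its fixed point is a uniform limit of holomorphic functions of $z$, and so is holomorphic.
For real $z$ it is real, and it equals $f_\eta(z)$ by \eqref{eq:opt}.

In both cases $z-f_\eta(z)=\eta h(z')$ for some $z'\in\overline D_{33}$, which is real if $z$ is.
Thus every point of $D_{27}$ moves by at most $\frac32\eta v$, and every real point moves left by at least $\frac12\eta v$.
Also $f_\eta$ is injective on the real points of $D_{27}$.
For SGD its derivative is positive, and for FoBoS the output $y$ determines the input $y+\eta h(y)$.

Within a window the displacements total at most $6\ell$.
Hence the tracers remain distinct and in $[a-7\ell,a]$, and the second inequality of the lemma follows.
Furthermore $g(z)=F_{t,t'}(z)-z$ is holomorphic on $D_{21}$, with $|g|\le6\ell$.

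Since $K\ge2$, the interpolant of $g$ at the tracers is $q(z)-z$.
Hermite's formula for the interpolation error \cite[Ch.~11]{Tre} gives
\[
F_{t,t'}(x)-q(x)=\frac1{2\pi \mathrm i}\oint\frac{g(\zeta)}{\zeta-x}\prod_{n=1}^K\frac{x-z_n^{(t)}}{\zeta-z_n^{(t)}}\,d\zeta .
\]
Integrate over circles about $a$ whose radii increase to $21\ell$.
In the limit $|\zeta-x|\ge20\ell$ and $|\zeta-z_n^{(t)}|\ge14\ell$, while $|x-z_n^{(t)}|\le7\ell$.
The error is at most $\frac{21}{20}\cdot6\ell\cdot2^{-K}$.
\end{proof}

\subsection{Lazy Regularization by Interpolation}

Algorithm~\ref{alg:interp} follows a weight down through the cells.
Inside a cell, it jumps to the end of the window by interpolation and then applies the closing step directly.
The windows are short enough for the jump to be accurate.
They are also long enough that a weight cannot remain in the cell through a whole window and its closing step.

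\begin{algorithm}[t]
\caption{$\textsc{Lazy}(x,t,k)$ for a tame penalty}\label{alg:interp}
\begin{algorithmic}[1]
\For{$i=1,\dots,M$}
 \State \textbf{if} $t=k$ \textbf{then return} $x$
 \State $x\gets\min(x,a_i)$ \label{l:round}
 \While{$t<k$ and $x>a_i-\ell_i$}
  \State $t'\gets$ the latest time in the window of $J_i$ that contains $t$
  \State $q\gets$ the interpolant of Lemma~\ref{lem:window} for $J_i$, $t$, $t'$
  \State $x\gets\min(x,[q(x)]_+)$; \ $t\gets t'$ \label{l:jump}
  \State \textbf{if} $t<k$ \textbf{then} $\{\,x\gets f_t(x)$; \ $t\gets t+1\,\}$ \label{l:close}
 \EndWhile
\EndFor
\State \textbf{if} $t=k$ \textbf{then return} $x$ \textbf{else return} $0$ \label{l:zero}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:approx}
Let $r$ be tame on $[0,W]$.
For SGD and for FoBoS, Algorithms~\ref{alg:frame} and~\ref{alg:interp} take worst-case time $O(b^2\log^2b)$ per operation and space $O(db^2)$.
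The constants depend only on $|S|$ and $\kappa$.

The value $\textsc{Lazy}(x,t,k)$ is exactly the result of applying $f_t,\dots,f_{k-1}$ to $x$, with perturbations of total absolute size at most $\varepsilon$ inserted before, between and after the steps.
In particular, for FoBoS with convex $r$ and arbitrary positive rates,
\[
|\textsc{Lazy}(x,t,k)-F_{t,k}(x)|\le\varepsilon .
\]
\end{theorem}

\begin{proof}
The variable $x$ never increases, so it lies in $J_i$ whenever the body of the while loop begins.
We first show that the body runs at most twice for each cell.
Drop the index $i$.

If there is a second pass, it begins at the first time of a window.
If that window is still open, the pass ends with $t=k$.
Otherwise let $\sigma$ be the final counter of the window and $\eta$ the rate of its closing step, so that $\sigma+\eta v>4\ell$.
Let $\tilde x$ and $x'$ be the values after lines~\ref{l:jump} and~\ref{l:close}.
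The clipping in line~\ref{l:jump} cannot increase the error, because $F_{t,t'}(x)\in[0,x]$.
Since $K\ge3$, Lemma~\ref{lem:window} gives $\tilde x\le a-\sigma/2+\ell$.

Suppose that $x'>a-\ell$.
Then both $\tilde x$ and $x'$ lie in $J$.
Their difference is $\eta h(\tilde x)$ for SGD and $\eta h(x')$ for FoBoS, so it is at least $\eta v/2$.
Hence
\[
x'\le a-\tfrac12(\sigma+\eta v)+\ell<a-\ell,
\]
a contradiction.
So the loop ends after at most two passes.

Next we bound the perturbations.
Line~\ref{l:close} is exact.
Line~\ref{l:jump} amounts to exact steps followed by a perturbation of size at most $7\ell_i2^{-K}$.
These perturbations total at most
\[
14\cdot2^{-K}\sum_i\ell_i\le14\,W\,2^{-K}\le\varepsilon/2 .
\]
Returning $0$ in line~\ref{l:zero} amounts to moving $x$ to $0$, which the remaining steps fix.
This move and those in line~\ref{l:round} cross disjoint intervals whose interiors miss $\Gamma$, by the choice of the $a_i$.
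They too total at most $\varepsilon/2$.
For FoBoS with convex $r$, every step is $1$-Lipschitz, and the forward bound follows.

Finally, extending the cache by one step takes time and space $O(MK)$.
A call to \textsc{Lazy} performs at most $2M$ interpolations.
Interpolation at $K$ distinct points takes $O(K\log^2K)$ arithmetic operations using the fast Fourier transform \cite[Ch.~10]{GG}.
The stated bounds follow from \eqref{eq:M} and $K=O(b)$.
\end{proof}

With Lagrange's formula in place of fast interpolation, the time is $O(b^3)$.
The guarantee also extends from one update to a whole training run.

\begin{corollary}\label{cor:run}
Run FoBoS for $T$ iterations with a convex penalty that is tame on $[0,W]$, on examples with $p\ge1$ nonzero features on average.
Suppose that each loss is convex with $\beta$-Lipschitz gradient, that $\eta_t\le2/\beta$, and that the written values lie in $[-W,W]$.
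Put $N=(p+1)T+d$ and use tolerance $\varepsilon/N$, so that $b=\log_2(NW/\varepsilon)$.
Then the final weights are within Euclidean distance $\varepsilon$ of those of dense FoBoS on the same examples.
Maintaining the weights takes average time $O(p\,b^2\log^2b)$ per example.
\end{corollary}

\begin{proof}
There are at most $N$ calls to \textsc{Lazy}, including a final read of every weight.
Each call perturbs one weight, during a period in which no gradient depends on that weight.
So the lazy run is a dense run with perturbations of total norm at most $\varepsilon$.
Under the hypotheses, both the gradient step and the proximal step are nonexpansive.
The perturbations therefore change the result by at most $\varepsilon$.
\end{proof}

\section{Discussion}

The elastic net is exceptional if updates must be exact.
One passable breakpoint raises the cost to $\Theta(\log d)$, and one piece on which $h$ is algebraic but not affine raises it to $\Theta(d)$.
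At any fixed accuracy these distinctions disappear, and every tame penalty can be applied lazily in time independent of the dimension.

These results count real arithmetic operations.
We have not analyzed rounding error, optimized the constants, or run experiments.
The lower bounds do not cover programs with instructions such as floor or logarithm.
Two questions remain open here: the best dependence on $b$, and whether interpolation can also absorb the dense gradient term of variance-reduced methods.

\end{document}
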